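# A Direct Proof of the Hardness of Subclass Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given positive and negative samples in $\mathbf{Q}^d$, a set of positive samples is exclusive if its smallest enclosing axis-parallel hyper-rectangle contains no negative sample. Kudo and Shimbo showed that, with $d$ and $K$ part of the input, deciding whether an exclusive set of size at least $K$ exists is NP-complete, and counting such sets is #P-complete. This paper proves both statements by one short transformation from satisfiability, in which the literals are the positive samples and the clauses are the negative samples. No hardness result for graphs is needed. The only result quoted is Cook's theorem in its counting form.

## 1. Introduction

A simple way to describe a class in pattern recognition is by hyper-rectangles that enclose training samples of that class and of no other. The subclass problem asks for all maximal sets of samples that can be enclosed in this way. Kudo and Shimbo[1] proved that the underlying decision problem EX is NP-complete and that its counting version is #P-complete, when the dimension is part of the input. They transform CLIQUE into EX, using fractional coordinates, two kinds of negative samples and an analysis by cases.

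The closest later work is that of Eckstein, Hammer, Liu, Nediak and Simeone[2], who proved NP-hardness of the optimization version under the name *maximum box problem*. Their argument, which we describe from memory, represents the vertices of a graph by unit vectors and its edges by incidence vectors, so that exclusive sets become independent sets. This is the simplest earlier proof known to us. To obtain the whole theorem from it, one also needs the NP-completeness and the #P-completeness of the graph problem. The latter takes an argument of its own, written out for cliques by Fortnow and Gasarch[3].

In this paper we remove the graph from the proof. A graph can forbid only pairs, and reductions from satisfiability to graph problems spend their effort on expressing clauses by pairs. A negative sample can forbid a set of any size, so a clause can be used as it stands.

The ingredients are not new. The unit vectors are those of reference (2). Encoding assignments as sets of literals is the folklore reduction from satisfiability to hitting set. Herrera and Pérez-Lantero[4] have used negative samples to forbid pairs and triples, with other coordinates and for a covering problem. Our contribution is to obtain the decision and counting statements together, in one step from Cook's theorem.

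## 2. Preparation

We use the terminology of references (1) and (5).

**2.1. Satisfiability.** For Boolean variables $u_1,\ldots,u_n$, let $L=\{u_1,\bar u_1,\ldots,u_n,\bar u_n\}$ be the set of literals. A *clause* is a subset of $L$, and a *formula* is a set of clauses. An assignment *satisfies* a formula if every clause has a true literal.

SAT
INSTANCE: Variables $u_1,\ldots,u_n$ and a formula $\varphi$.
QUESTION: Does some assignment satisfy $\varphi$?

We write $\#\varphi$ for the number of satisfying assignments. We always assume $n\ge2$. This loses nothing, since adding a new variable $u$ with the clause $\{u\}$ does not change $\#\varphi$.

**2.2. Complexity.** The class #P consists of the functions that count the accepting computations of nondeterministic polynomial time Turing machines. A polynomial time transformation is *parsimonious* if it preserves the number of solutions.

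**Theorem 2.1** (Cook[6]; for the counting form see Valiant[7]). *For every nondeterministic polynomial time Turing machine $M$, one can compute from an input $w$, in polynomial time, a formula $\varphi$ such that $\#\varphi$ is the number of accepting computations of $M$ on $w$.*

A parsimonious transformation from SAT therefore proves NP-hardness of a decision problem and #P-hardness of its counting version at once.

## 3. Subclass Problem

Let $S=(S^+,S^-,d)$, where $S^+$ and $S^-$ are finite subsets of $\mathbf{Q}^d$. For a nonempty $P\subseteq S^+$, put

$$\mathrm{Rect}(P)=\prod_{j=1}^{d}\Big[\min_{\mathbf{x}\in P}x_j,\ \max_{\mathbf{x}\in P}x_j\Big],$$

and put $\mathrm{Rect}(\emptyset)=\emptyset$. The set $P$ is *exclusive* if $\mathrm{Rect}(P)\cap S^-=\emptyset$. Subsets of an exclusive set are exclusive. A *subclass* is an exclusive set that is maximal under inclusion.

SUBCLASS
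INSTANCE: $S=(S^+,S^-,d)$.
QUESTION: Output all subclasses.

EX
INSTANCE: $S=(S^+,S^-,d)$ and an integer $K$ with $1\le K\le|S^+|$.
QUESTION: Does some exclusive set have at least $K$ elements?

ENUM_EX
INSTANCE: As for EX.
QUESTION: What is the number of exclusive sets with at least $K$ elements?

The problems SUB and ENUM_SUB ask the last two questions about subclasses.

## 4. Outline of Proof

We choose samples so that an exclusive set of size at least $n$ is a set of literals containing no whole clause. Such a set will be the set of *false* literals of a satisfying assignment. Fig. 1 compares this with the usual route.

$$\begin{array}{ll}
\text{Through graphs:}&\text{SAT}\to\text{3SAT}\to\text{CLIQUE or INDEPENDENT SET}\to\text{EX}\\[2pt]
\text{This paper:}&\text{SAT}\to\text{EX}
\end{array}$$

Fig. 1 Transformations leading from Cook's theorem to EX.

For the counting statement, every arrow in the upper route must keep track of the number of solutions. The textbook transformation to CLIQUE is not parsimonious: it turns the clause $\{u_1,u_2,u_3\}$, which has seven satisfying assignments, into an instance with three solutions.

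Our one transformation is about as short as the last arrow of the upper route in its unit-vector form. The saving consists of the arrows before it. We do not split clauses, build a graph, or correct the count.

## 5. Complexity of EX

**Theorem 5.1.** EX *is NP-complete and* ENUM_EX *is #P-complete. Hardness holds under parsimonious transformations, even when $S^+$ and $S^-$ are disjoint subsets of $\{0,1,2\}^d$.*

*Proof.* A machine can guess $P\subseteq S^+$, one bit per sample, and check in polynomial time that $P$ is exclusive and $|P|\ge K$. It has one accepting computation for each solution. Hence EX is in NP and ENUM_EX is in #P.

Let $\varphi$ be a formula in $n\ge2$ variables. Add to it the $n$ clauses $\{u_i,\bar u_i\}$, which every assignment satisfies. Take one coordinate for each literal, so that $d=2n$, and let $\mathbf{e}_\ell$ $(\ell\in L)$ be the unit vectors. In polynomial time, construct

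$$S^+=\{\mathbf{x}_\ell=2\mathbf{e}_\ell:\ \ell\in L\},\qquad S^-=\Big\{\mathbf{y}_C=\sum_{\ell\in C}\mathbf{e}_\ell:\ C\in\varphi\Big\},\qquad K=n.$$

The factor 2 makes $S^+$ and $S^-$ disjoint. We identify $\mathbf{x}_\ell$ with $\ell$.

Let $P\subseteq L$ have at least $n\ge2$ elements. The side of $\mathrm{Rect}(P)$ in coordinate $\ell$ is $[0,2]$ if $\ell\in P$, and is $\{0\}$ otherwise. Therefore

$$\mathbf{y}_C\in\mathrm{Rect}(P)\iff C\subseteq P,$$

so $P$ is exclusive if and only if it contains no clause.

Since $|P|\ge n$, the set $P$ contains no added clause if and only if it has exactly one literal of each variable. This says that $P$ is the set $F_a$ of literals that are false under an assignment $a$, which $P$ determines. In turn, $F_a$ contains no clause if and only if $a$ satisfies $\varphi$.

Thus $a\mapsto F_a$ is a bijection from the satisfying assignments onto the exclusive sets of size at least $K$. Theorem 2.1 completes the proof. □

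For example, let $\varphi=\{\{u_1,u_2\},\{\bar u_1,\bar u_2\}\}$, and order the coordinates as $u_1,\bar u_1,u_2,\bar u_2$. The given clauses yield the negative samples $(1,0,1,0)$ and $(0,1,0,1)$, and the added ones yield $(1,1,0,0)$ and $(0,0,1,1)$. The exclusive sets of size at least 2 are $\{u_1,\bar u_2\}$ and $\{\bar u_1,u_2\}$, one for each satisfying assignment.

**Corollary 5.2.** SUB *is NP-complete and* ENUM_SUB *is #P-complete.*

*Proof.* An exclusive set is maximal if and only if adding any one further positive sample destroys exclusiveness. This can be checked in polynomial time, which gives membership in NP and #P. In the instance above no exclusive set has more than $n$ elements. The exclusive sets of size at least $n$ are therefore exactly the subclasses of size at least $n$, and the same transformation applies. □

## 6. Complexity of SUBCLASS

Reference (1) regards a listing problem as hard when the answer to a hard problem can be read off by scanning the list. In that sense Corollary 5.2 shows that SUBCLASS is NP-hard and also #P-hard, since one need only count the listed sets of size at least $K$. The #P-hardness was left open there.

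This notion of hardness ignores the length of the list, which may be exponential. The following supplement, which is not needed for Theorem 5.1, takes the length into account. The family of sets in its proof is, as we recall, the one used by Lawler, Lenstra and Rinnooy Kan[8] for general independence systems, and we only realize it by rectangles. Babin and Kuznetsov[9] proved the analogous lower bound for listing minimal hypotheses of Boolean data.

**Theorem 6.1.** *Counting all subclasses is #P-complete under polynomial Turing reductions. Unless* P = NP, *no algorithm solves* SUBCLASS *in time polynomial in the total length of its input and output.*

*Proof.* Membership in #P follows as in Corollary 5.2. Append $n$ new coordinates to the samples of Theorem 5.1. The $i$-th new coordinate is 2 for the positive samples $u_i$ and $\bar u_i$, is 0 for the other positive samples, and is 1 for all negative samples. Put $M_i=L\setminus\{u_i,\bar u_i\}$.

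Each $M_i$ is exclusive, because the $i$-th new coordinate vanishes on it. A set $P$ that lies in no $M_i$ has a literal of every variable. Then $|P|\ge n\ge2$, and every new side of $\mathrm{Rect}(P)$ is $[0,2]$. Such a $P$ is exclusive if and only if it was exclusive before, that is, if and only if $P=F_a$ for a satisfying assignment $a$.

The sets $M_i$ and $F_a$ are pairwise incomparable. Indeed, sets of the same kind have equal size, $F_a$ has a literal outside $M_i$, and $M_i$ contains a complementary pair whereas $F_a$ does not. The subclasses are therefore $M_1,\ldots,M_n$ and the sets $F_a$ with $a$ satisfying $\varphi$. Their number is $n+\#\varphi$, which proves the first statement.

Now suppose that an algorithm as in the second statement exists. Run it for the polynomial number of steps that its time bound allows for the output $M_1,\ldots,M_n$. It halts within this time with exactly these sets if and only if $\varphi$ is unsatisfiable. Hence P = NP. □

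## 7. Conclusion

Taking literals as positive samples and clauses as negative samples puts the satisfying assignments in bijection with the large exclusive sets. This proves the theorem of Kudo and Shimbo directly from Cook's theorem, and gives the same conclusions for subclasses. The dimension of our instances grows with the number of variables, so the results say nothing about a fixed number of features.
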